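# The Limits of Cluster Thinning: A Sharp Power Bound for Clusterwise FDR Control in Gaussian White Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Chouldechova proposed to increase the power of clusterwise false discovery rate (FDR) control by *thinning*, for instance by discarding small clusters, and asked which smoother and thinning rule are best. We answer this for signals of one known shape and a common amplitude $\mu$, placed at the points of a sparse Poisson process and observed in Gaussian white noise. The results are asymptotic: first the observation region grows, and then $\mu\to\infty$ along the detection boundary.

We bound the power of every procedure with FDR at most $\alpha\le 1/3$ whose clusters are separated and not excessively wide or numerous. The bound is exact through the term of order $1/\mu$, the first term that depends on $\alpha$. It is attained by a matched filter followed by thinning on the integrated likelihood ratio.

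For box signals in dimension $d$, thresholding the matched filter without thinning makes $e^{d(\gamma-1/2)}$ times as many false discoveries as the optimal rule at equal power, where $\gamma$ is Euler's constant. On the line this factor is about $1.080$, and we also obtain the factor for thinning by size in closed form. It is bounded away from one and diverges under aggressive thinning. Numerically it is smallest, about $1.022$, when 77% of null clusters are discarded.

# Chapter 1. Introduction

A common way to find signal regions in spatial data is to smooth, threshold, and report the clusters that remain. Siegmund, Zhang, and Yakir [17] showed how to choose the threshold so as to control the expected fraction of false clusters. Chouldechova [5, §3.3] added a thinning step. In her simulations, thinning by size increased power, heavier thinning increased it more, and the thinned procedure could overtake the anti-conservative pointwise procedure. She posed the problem of finding the most powerful smoother and thinning rule [5, §4.2.1].

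We determine how much room for improvement there is in a special case of her generative model [5, §2.1]. The procedures in our comparison need not be built from excursion sets at all.

### Chapter outline

Section 1.1 gives the model, Section 1.2 defines three thinning rules, and Section 1.3 reviews earlier work. The bound is proved in Chapter 2, and the three rules are measured against it in Chapter 3. The Gaussian estimates and the Brownian calculation are in Appendix A.

## 1.1 Statement of the problem

The observation region is the torus $D=(\mathbb R/T\mathbb Z)^d$, with $T$ a large integer. Distances are in the sup norm $\|\cdot\|$, and $|\cdot|$ is Lebesgue measure. We write $\phi$, $\Phi$ and $\Psi=1-\Phi$ for the standard normal density, distribution function and tail.

**Generative model.** The shape $h\ge0$ has support $Q=[-\frac12,\frac12]^d$ and satisfies $\int h^2=1$. We observe
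$$dY(t)=\mu\sum_{\theta\in\Pi}h(t-\theta)\,dt+d\omega(t),$$
where $\omega$ is white noise and $\Pi$ is an independent Poisson process of rate $\nu$. The matched filter gives
$$Z(t)=\int h(s-t)\,dY(s)=\mu\sum_{\theta\in\Pi}r(t-\theta)+\epsilon(t).$$
Here $r(t)=\int h(s)h(s-t)\,ds$ is the covariance of the smoothed noise $\epsilon$, and it vanishes for $\|t\|\ge1$. We assume throughout that
$$1-r(t)\sim v(t)\quad\text{as }t\to0, \tag{1.1}$$
where $v$ is continuous, positive away from the origin, and homogeneous of degree $\kappa\in(0,2]$. The *box* $h=\mathbb 1_Q$ has $v(t)=\sum_i|t_i|$ and $\kappa=1$.

A procedure reports finitely many nonempty compact sets, called clusters. A cluster $C$ *detects* $\theta$ if it meets $\theta+Q$, that is, if $\theta\in C^+:=C+Q$. As in [5], a cluster is *false* if it detects no point of $\Pi$.

**Key notation.**
$$\begin{aligned}
R&=\#\text{ of reported clusters}, & V&=\#\text{ of false clusters},\\
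N&=\#\text{ of detected signals}, & K&=\nu T^d,\\
\mathrm{FDR}&=\mathbb E[V/(R\vee1)], & \mathrm{Power}&=\mathbb EN/K.
\end{aligned}$$

**Asymptotic regime.** Fix $b\in\mathbb R$ and $\alpha\in(0,1/3]$, put $p=\Phi(b)$, and take
$$\nu=\mu^{2d/\kappa}\,\Psi(\mu-b). \tag{1.2}$$
Then $\mu=\sqrt{2\log(1/\nu)}+b+o(1)$. We let $T\to\infty$ first and $\mu\to\infty$ second. Asymptotic statements about FDR and power apply to both their upper and lower limits in $T$.

**Definition 1.1.** A procedure is *regular* if

1. its clusters are at distance greater than $1$ from each other;
2. they have diameter at most $L=L(\mu)\ge1$, where $L^d\nu\mu^2\to0$;
3. $\mathbb P(R>A_\alpha pK)\to0$ as $T\to\infty$.

Here $A_\alpha$ is the largest number such that
$$\log u\le\log\frac{\alpha}{1-\alpha}+\frac{u/(1+u)-\alpha}{\alpha(1-\alpha)}\qquad\text{for all }0<u\le A_\alpha. \tag{1.3}$$

The left side minus the right side increases to $0$ at $u=\alpha/(1-\alpha)$ and then decreases until $u=(1-\alpha)/\alpha$. Hence $A_\alpha>2$. Numerically, $A_{0.1}>2400$. A regular procedure may be randomized, and it may know $h$, $\mu$ and $\nu$.

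**Remark.** Each condition excludes a way of exploiting the error criterion. Without (1), one signal can be split into many true discoveries. Without a diameter bound, one can report all of $D$. Condition (2) still allows clusters as wide as the spacing between signals, up to a logarithmic factor. Without a bound on $R$, one can cover $D$ with clusters on a random event of probability near $\alpha$. Condition (3) is a version of the sparsity-preserving condition of [1].

## 1.2 Three thinning rules

To form the clusters of an excursion set, we link any two of its points that are within distance $1$ and take the resulting classes. This corresponds to the first step of the merging procedure in [5, §3.1]. We then discard classes of diameter greater than $1$.

**Thinning rules at level $z$.** Put $a=z^{-2/\kappa}$.

- *Height* (rule $0$). Report every cluster of $\{Z\ge z\}$.
- *Size* (rule $x$, for fixed $x>0$). Report the clusters $C$ of $\{Z\ge z\}$ with $|C|\ge xa^d$.
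- *Likelihood* (rule $*$). Report the clusters $C$ of $\{Z\ge z-1\}$ with $\int_Ce^{z(Z(t)-z)}dt\ge a^d$.

For rule $j$, let $\lambda_j(z)$ be the expected number of reported clusters per unit volume under pure noise. Following [17, 5], the *control procedure* uses the level
$$\hat z=\min\{z\in\mathcal Z:\ T^d\lambda_j(z)\le\alpha R(z)\}, \tag{1.4}$$
and reports nothing if no level qualifies. We use the grid $\mathcal Z=\{n^{1/3}:n\ge n_0\}$, where $n_0$ is a large integer depending only on $h$ and $j$. The procedure uses neither $\mu$ nor $\nu$.

Near a high peak, the rescaled field looks like the continuous Gaussian field $W$ on $\mathbb R^d$ with
$$\mathbb EW(u)=-v(u),\qquad \operatorname{Cov}(W(u),W(u'))=v(u)+v(u')-v(u-u').$$
The three rules correspond to the functionals
$$\xi_0(f)=\sup f,\qquad \xi_x(f)=\sup\{y:|\{f\ge y\}|\ge x\},\qquad \xi_*(f)=\log\int e^f.$$
Write $\xi_j=\xi_j(W)$, and define
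$$H_j=\mathbb Ee^{\xi_j-\xi_*},\qquad I_j=H_j\,e^{\mathbb E\xi_*-\mathbb E\xi_j}. \tag{1.5}$$
These expectations are finite by Lemma A.1. Clearly $I_*=1$, and Jensen's inequality gives $I_j\ge1$. We call $I_j$ the *inefficiency* of rule $j$.

## 1.3 Literature review

**Lower bounds.** The closest result is that of Abraham, Castillo, and Roquain [1]. For independent Gaussian observations they show that the minimax power of sparsity-preserving procedures at the boundary is $\Phi(b)+o(1)$. For spatial signals, Jeng, Cai, and Li [10] find the leading constant of the amplitude needed to identify segments. Davis and Walther [6] find the leading constant for FDR-controlled changepoint detection in certain regimes. At these levels of precision the three rules cannot be told apart. To our knowledge, the term that separates them has not been determined before.

**Height versus size.** Terwilliger et al. [19] argued that the length of a peak in a linkage scan helps to distinguish true peaks from false ones. Siegmund [15] examined the suggestion through smoothing and found little benefit when markers are fully informative. Our results agree with his conclusion, and in our model they quantify it over all regular procedures. Schwartzman, Gavrilov, and Adler [13] optimize the kernel within a peak-height procedure. Cheng, He, and Shi [4] give second-order null distributions of cluster size for smooth fields.

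**Likelihood ratios.** Posterior thresholding is known to be optimal for suitable FDR criteria when the locations or clusters are specified in advance [18]. Chan and Walther [3] compare scan and average likelihood ratio tests of a global null. The numbers $1+\gamma$ and $3/2$, whose difference gives our constant on the line, already occur in the comparison of the Shiryaev–Roberts and CUSUM rules for sequential detection [14, 12].

**Null cluster rates.** The constants $H_0$ and $H_x$ are those of Pickands and Berman, and their Brownian values are known [2, 7, 8]. We rederive them in the form we need, using the change of measure of Siegmund and Yakir [16] and the tilting identity of Dieker and Yakir [8]. Our contributions are the bound for data-chosen clusters, its attainment, and the resulting efficiency of thinning.

# Chapter 2. A Bound for All Regular Procedures

### Chapter outline

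Section 2.1 gives a finite-sample inequality between detections and false clusters. Section 2.2 turns it into a bound on power under FDR control.

## 2.1 Detections and false clusters

Put $\ell_\theta=e^{\mu\epsilon(\theta)-\mu^2/2}$ and $\Lambda(A)=\int_A\ell_\theta\,d\theta$. Both depend on the noise alone. Let $B_\theta$ be the closed ball of radius $L+1$ about $\theta$. For $m>0$ define
$$F_m=\nu\int_D\ell_\theta\Big(1-\frac m{\Lambda(B_\theta)}\Big)_+d\theta,\qquad F'=\nu\Lambda\Big(\bigcup_{\theta\in\Pi}B_\theta\Big).$$
Neither quantity depends on the procedure.

**Proposition 2.1.** *Suppose that the reported clusters have diameter at most $L$. Let $\Omega(Y)$ be the union of the sets $C^+$, and put $M=\nu\Lambda(\Omega(Y))$. Then, for every $f\ge0$,*
$$\mathbb E[Nf(N)]=\mathbb E[Mf(N+1)]. \tag{2.1}$$
*Moreover, for all $m>0$ simultaneously,*
$$M\le\nu mV+F_m+F'. \tag{2.2}$$

*Proof.* The Mecke formula [11, Theorem 4.1] states that, for $g\ge0$,
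$$\mathbb E\sum_{\theta\in\Pi}g(\theta,\Pi)=\nu\int\mathbb Eg(\theta,\Pi\cup\{\theta\})\,d\theta.$$
Let $Y^\theta$ be the data with an extra signal at $\theta$. Then
$$\mathbb E[Nf(N)]=\nu\int\mathbb E\Big[\mathbb 1\{\theta\in\Omega(Y^\theta)\}\,f\big(1+\#(\Pi\cap\Omega(Y^\theta))\big)\Big]d\theta.$$
By the Cameron–Martin formula, we may replace $Y^\theta$ by $Y$ if we insert the factor $\ell_\theta$. This proves (2.1).

Now take $\theta\in C^+$. If $C$ is true, then $\theta$ is within $L+1$ of $\Pi$, and such points contribute at most $F'$ to $M$. If $C$ is false, we use $C^+\subset B_\theta$ to write
$$1\le\frac m{\Lambda(C^+)}+\Big(1-\frac m{\Lambda(B_\theta)}\Big)_+.$$
Multiply by $\nu\ell_\theta$ and integrate. The first term contributes at most $\nu m$ for each false cluster, and the second contributes at most $F_m$ in total. □

## 2.2 The power envelope

For $I\ge1$ define
$$\beta_\mu(I)=p+\frac{\phi(b)}{\mu}\left[\log\frac{\alpha p}{1-\alpha}+\mathbb E\log\int e^{W(u)}du-\log I\right].$$

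**Theorem 2.1.** *In the setting of Section 1.1, every regular procedure with $\mathrm{FDR}\le\alpha+o(1)$ satisfies*
$$\mathrm{Power}\le\beta_\mu(1)+o(1/\mu).$$

*Proof.* Modify the procedure to report nothing when $R>A_\alpha pK$. This does not increase the FDR. Since $N\le\#\Pi$, it does not affect the power in the limit $T\to\infty$. We may thus assume that $V\le A_\alpha pK$.

For fixed $y\in\mathbb R$, take $m=m_y:=\phi(b)e^{-y}/(\nu\mu)$. The integrand of $F_m$ is stationary and square integrable, with finite range of dependence. Hence $F_m/K$ converges in $L^1$ to its mean as $T\to\infty$. By Lemma A.3, that mean is at most
$$p+\frac{\phi(b)}{\mu}(y-1+\mathbb E\xi_*)+o(1/\mu).$$
Also $\mathbb EF'/K\le\nu(2L+2)^d=o(1/\mu)$, since $\Pi$ is independent of the noise. So (2.2) gives
$$\frac MK\le p+\frac{\phi(b)}\mu\Big(e^{-y}\frac VK+y-1+\mathbb E\xi_*\Big)+\Delta_y, \tag{2.3}$$
where $\Delta_y\ge0$ and $\limsup_T\mathbb E\Delta_y=o(1/\mu)$. Fix $\delta\in(0,1)$.

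*Step 1: $N$ is rarely much larger than $pK$.* Let $f(n)=\min\{1,(n/K-p-\delta)_+/\delta\}$. Then $f(n+1)\le f(n)+1/(\delta K)$. Using (2.1) and $\mathbb EM=\mathbb EN\le K$, we get
$$\delta\,\mathbb Ef(N)\le\mathbb E[(N/K-p)f(N)]\le\mathbb E(M/K-p)_++\frac1{\delta K}.$$
By (2.3) with $y=0$, the upper limit in $T$ of the right side is $O(1/\mu)$. Therefore $\mathbb P(N\ge(p+2\delta)K)=o(1)$.

*Step 2: using the FDR constraint.* Let
$$u=\max\Big\{\delta,\frac{V}{(p+2\delta)K}\Big\}\in[\delta,A_\alpha].$$
By separation, each signal is detected by at most one cluster, so $R\le V+N$. Outside the event in Step 1, it follows that $V/(R\vee1)\ge u/(1+u)-\delta$. Hence $\mathbb E[u/(1+u)]\le\alpha+\delta+o(1)$, and (1.3) yields
$$\mathbb E\log u\le\log\frac\alpha{1-\alpha}+\frac{\delta+o(1)}{\alpha(1-\alpha)}.$$

*Step 3: choosing $y$.* The variable $s=(p+2\delta)u$ is at least $V/K$ and lies in a fixed compact subset of $(0,\infty)$. We have $\min_y(e^{-y}s+y-1)=\log s$. On that compact set, the minimum is attained to within $\delta$ on a fixed finite set of values of $y$.

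Inequality (2.3) holds for all these values at once, so we may use the best one for each realization. Taking expectations gives
$$\mathrm{Power}=\frac{\mathbb EM}K\le p+\frac{\phi(b)}\mu\big(\log(p+2\delta)+\mathbb E\log u+\delta+\mathbb E\xi_*\big)+o(1/\mu).$$
Insert the bound from Step 2. Since $\delta$ was arbitrary, the theorem follows. □

# Chapter 3. Comparisons of Thinning Rules to the Bound

### Chapter outline

Section 3.1 shows that each rule falls short of the bound by exactly its inefficiency. Section 3.2 evaluates the inefficiencies for box signals. Section 3.3 treats the pointwise procedure.

## 3.1 Power of the control procedure

**Proposition 3.1.** *In the setting of Section 1.1, apply rule $j$ at the fixed level $z=\mu-b-y/\mu$. Uniformly for bounded $y$,*
$$\frac{\mathbb EN}K=p+\frac{\phi(b)}\mu(y+\mathbb E\xi_j)+o(1/\mu),$$
$$\frac{\mathbb EV}K=H_je^y+o(1),\qquad \frac{\mathbb ER}K=H_je^y+p+o(1).$$
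*Moreover, at every level $z$ we have $|\mathbb ER-T^d\lambda_j(z)|\le c_dK$, with $c_d$ depending only on $d$.*

*Proof.* Whether $\theta$ is detected depends only on $Z$ within distance $5/2$ of $\theta$. By the Mecke formula, $\mathbb EN/K$ therefore differs by $O(\nu)$ from the probability of detecting an isolated signal. Lemma A.2(a) gives the first formula.

Next, apply the rule both to $Z$ and to $\epsilon$. The two lists contain the same clusters at distance greater than $2$ from $\Pi$, and all of these are false. By separation, each list has a bounded number of clusters within distance $2$ of any given signal. This proves the last assertion.

For bounded $y$, Lemma A.2(b) and (1.2) give $\lambda_j(z)/\nu=H_je^y+o(1)$. By independence, the expected number of clusters of $\epsilon$ within distance $2$ of $\Pi$ is $O(\nu T^d\lambda_j(z))=o(K)$.

A false cluster of $Z$ can lie within distance $2$ of a signal $\theta$ only if another signal is within distance $5$ of $\theta$, or if (A.4) fails around $\theta$. Both events have probability $o(1)$. Together with the preceding paragraph, this proves the formula for $\mathbb EV$.

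Finally, $N-(R-V)$ is nonnegative and at most the number of signals having another signal within distance $2$. Its mean is $O(\nu K)$, which gives the formula for $\mathbb ER$. □

If rules $j$ and $*$ are tuned to have the same power up to $o(1/\mu)$, the proposition shows that the ratio of their expected numbers of false clusters tends to $I_j$.

**Theorem 3.1.** *In the setting of Section 1.1, for each rule $j$ and all large $\mu$, the control procedure (1.4) is regular, and*
$$\mathrm{FDR}=\alpha+o(1),\qquad \mathrm{Power}=\beta_\mu(I_j)+o(1/\mu).$$
*In particular, likelihood thinning attains the bound of Theorem 2.1.*

*Proof.* By Lemma A.2(b), we can choose $n_0$ so that, for $z\ge n_0^{1/3}$, the function $z^{2d/\kappa}\Psi(z)$ is decreasing and is at most $2\lambda_j(z)/H_j$. Write each level as $z=\mu-b-y/\mu$. Define $y_0$ by $H_je^{y_0}=\alpha p/(1-\alpha)$, fix $\delta>0$, and take $\mu$ large.

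Every grid point with $y\ge y_0+\delta$ satisfies $T^d\lambda_j(z)>\alpha\mathbb ER(z)$. Indeed, when $y$ exceeds a large constant, our choice of $n_0$ gives $\lambda_j(z)>c_d\nu$, and the last assertion of Proposition 3.1 applies. For the remaining values of $y$ we use the formula for $\mathbb ER$.

The grid spacing near $\mu$ is $O(\mu^{-2})$, so some grid point has $y\in[y_0-2\delta,y_0-\delta]$. At that point $T^d\lambda_j(z)<\alpha\mathbb ER(z)$.

For fixed $\mu$, only finitely many grid points lie at or below this one. At each of them, $R$, $V$ and $N$ are sums of local contributions with finite range of dependence. Their means are proportional to $T^d$ and their variances are $O(T^d)$.

With probability tending to one as $T\to\infty$, the level $\hat z$ therefore has $y\in[y_0-2\delta,y_0+\delta]$, and the three counts are within $o(K)$ of their means at that level. Proposition 3.1 now gives both formulas, since $\delta$ was arbitrary. Regularity holds with $L=1$, because $p/(1-\alpha)\le3p/2<A_\alpha p$. □

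## 3.2 Box signals

**Theorem 3.2.** *Let $h=\mathbb 1_Q$, and let $\gamma$ be Euler's constant.*

*(a) In dimension $d$, $\;\mathbb E\xi_*=d(1+\gamma)$ and $I_0=e^{d(\gamma-1/2)}$.*

*(b) Let $d=1$ and $q=\sqrt{x/2}$. The fraction $\lambda_x(z)/\lambda_0(z)$ of null clusters retained by the size rule converges, as $z\to\infty$, to*
$$\rho(x)=2(1+q^2)\Psi(q)-2q\phi(q).$$
*The inefficiency of this rule is*
$$I_x=\rho(x)\exp\Big\{\gamma+\frac12-\rho(x)+\frac x2\Big\}. \tag{3.1}$$

*(c) For $d=1$, we have $I_x<I_0$ for small $x>0$. However, $\inf_{x\ge0}I_x>1$, and $I_x\to\infty$ as $x\to\infty$.*

The proof is in Appendix A. Evaluating (3.1) numerically gives the following values. The minimum occurs near $x=1.26$.

| Null clusters discarded | 0% | 50% | 77% | 90% | 97% | 99% |
|---|---|---|---|---|---|---|
| Inefficiency $I_x$ | 1.080 | 1.049 | 1.022 | 1.070 | 1.35 | 1.93 |

**Discussion.** For boxes on the line, no regular procedure at FDR level $\alpha$ can exceed the power of the unthinned procedure by more than
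$$\frac{(\gamma-\frac12)\phi(b)+o(1)}{\mu},$$
and the numerator is eventually below $0.031$. Thinning by size recovers most of this margin, but never all of it. Discarding more than about 91% of null clusters is worse than not thinning at all.

The margin comes from the roughness of the signal. If $v$ is a quadratic form, then $W$ is a fixed paraboloid with a random apex. In that case $\xi_j-\xi_*$ is constant and every $I_j$ equals one.

## 3.3 Comparison to the pointwise procedure

The pointwise Benjamini–Hochberg procedure reports the set $\{Z\ge z_P\}$, where
$$z_P=\inf\{z:\ T^d\Psi(z)\le\alpha|\{Z\ge z\}|\}.$$

**Corollary 3.1.** *In the setting of Section 1.1, the power of the pointwise procedure exceeds that of any regular procedure with $\mathrm{FDR}\le\alpha+o(1)$ by at least*
$$\Big(\frac d\kappa\,\phi(b)+o(1)\Big)\frac{\log\mu}{\mu}.$$

*Proof.* Take $z=\mu-b-y/\mu$ with $y=(d/\kappa)\log\mu-y_1$, for a constant $y_1$. A signal within $\mu^{-1/\kappa}$ of $t$ raises the mean of $Z(t)$ to at least $\mu-O(1)$. For large $\mu$, it follows that $\mathbb P(Z(t)\ge z)\ge c\nu\mu^{-d/\kappa}$, with $c>0$ independent of $y_1$.

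By (1.2), $\Psi(z)\sim e^{-y_1}\nu\mu^{-d/\kappa}$. If $y_1$ is large enough, the law of large numbers thus gives $\mathbb P(z_P\le z)\to1$ as $T\to\infty$. On that event, each signal with $\mu+\epsilon(\theta)\ge z$ is detected, so the power is at least $\Phi(b+y/\mu)$. The bound in Theorem 2.1 is $p+O(1/\mu)$. □

This does not contradict the simulations in [5], which use a lattice and fixed amplitudes. It shows that the ordering seen there cannot persist in our limit, whatever the smoother and thinning rule, as long as the procedure is regular and controls the FDR.

# Chapter 4. Conclusion

## 4.1 Summary

For sparse Poisson signals of known shape and common amplitude in Gaussian white noise, the best power of a regular procedure under clusterwise FDR control is $\beta_\mu(1)+o(1/\mu)$. A matched filter with likelihood thinning attains it without knowing the amplitude or the signal rate. The height and size rules lose the Jensen gap (1.5), which is explicit for boxes on the line.

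## 4.2 Future directions

We have not treated unknown or varying signal widths. In that setting thinning may also compensate for a mismatched smoother, and its benefit could be larger. It would also be useful to have explicit bounds on the $o(1/\mu)$ terms at moderate amplitudes. Proposition 2.1 holds at every amplitude and is a possible starting point.

# Appendix A. Proofs

The calculations here are local, so we work on $\mathbb R^d$. The level $z$ is large and $a=z^{-2/\kappa}$. The positive constants $c_1$ (small) and $c_2$ (large) may change from line to line and do not depend on $z$.

The field $U(t)=\epsilon(t)-r(t)\epsilon(0)$ is independent of $\epsilon(0)$. Put
$$G_z(u)=zU(au),\qquad v_z(u)=z^2(1-r(au)),\qquad J=[-\tfrac14,\tfrac14]^d.$$
Define $W_z^\pm=G_z-(1\mp z^{-1/2})v_z$ on $J/a$, and $W_z^\pm=-\infty$ elsewhere.

**Lemma A.1 (Local field).** *There are variables $\Gamma=\Gamma_z\ge1$, determined by $U$ and with every moment bounded uniformly in $z$, such that*
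$$|G_z(u)|\le\Gamma(1+\|u\|)^{3\kappa/4},\qquad |G_z(u)-G_z(u')|\le\Gamma(1+\|u\|)\|u-u'\|^{\kappa/4} \tag{A.1}$$
*whenever $\|u-u'\|\le1$. For each rule $j$, the following hold.*

*(a) $|\xi_j(W_z^\pm)|\le c_2\Gamma^4$.*

*(b) If $\Gamma\le z^{1/8}$, then $\exp\{\xi_j(W_z^+)-\xi_*(W_z^-)\}\le c_2\Gamma^{c_2}$.*

*(c) The vector $(\xi_j(W_z^+),\xi_j(W_z^-),\xi_*(W_z^+),\xi_*(W_z^-))$ converges in law to $(\xi_j,\xi_j,\xi_*,\xi_*)$.*

*Proof.* The function $r$ is continuous, and $r(t)<1$ for $t\ne0$ because $h$ has compact support. With (1.1), this gives
$$c_1(\|t\|^\kappa\wedge1)\le1-r(t)\le c_2\|t\|^\kappa.$$
Thus $\mathbb E(G_z(u)-G_z(u'))^2\le c_2\|u-u'\|^\kappa$, and $G_z(0)=0$.

By Kolmogorov's continuity theorem, the Hölder seminorm of order $\kappa/4$ of $G_z$ on $n+[-2,2]^d$ has each moment bounded uniformly in $z$ and $n\in\mathbb Z^d$. The $L^k$ norm of $G_z(n)$ is $O(\|n\|^{\kappa/2})$. Divide these variables by $(1+\|n\|)^{3\kappa/4}$, and divide the seminorms also, separately, by $1+\|n\|$. For large $k$, the resulting $k$th moments are summable over $n$. This proves (A.1).

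Since $\sqrt{v_z}$ is even and subadditive, $v_z$ satisfies the second inequality of (A.1) with $c_2$ in place of $\Gamma$.

(a) By Young's inequality,
$$W_z^\pm(u)\le c_2\Gamma^4-c_1\|u\|^\kappa. \tag{A.2}$$
Also $W_z^\pm\ge-c_2\Gamma$ on any fixed ball. These two bounds give (a).

(b) Let $u_0$ maximize $W_z^+$. Since $W_z^+(0)=0$, (A.2) gives
$$\|u_0\|^\kappa\le c_2\Gamma^4,\qquad e^{\xi_j(W_z^+)}\le c_2\Gamma^{4d/\kappa}e^{W_z^+(u_0)}.$$
If $\Gamma\le z^{1/8}$, then $W_z^+(u_0)-W_z^-(u_0)=2z^{-1/2}v_z(u_0)\le c_2$. By the Hölder bounds, $W_z^-\ge W_z^-(u_0)-1$ on the part of $J/a$ within distance $c_1\Gamma^{-c_2}$ of $u_0$. Integrating $e^{W_z^-}$ over that set proves (b).

(c) By (1.1), $v_z\to v$ locally uniformly. The covariance of $G_z$ is
$$v_z(u)+v_z(u')-v_z(u-u')-z^{-2}v_z(u)v_z(u'),$$
which converges to that of $W$. Tightness follows from (A.1).

Passing to subsequences and using Skorokhod's representation, we may assume that $\Gamma_z$ is almost surely bounded and that $W_z^\pm\to W$ locally uniformly. Then $\xi_*$ converges, by (A.2) and dominated convergence. Again by (A.2), $\xi_0$ and $\xi_x$ are determined by the restriction to a large ball that does not depend on $z$. On that ball they are 1-Lipschitz in the uniform norm, so they converge too. □

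By Fatou's lemma, it follows that $\mathbb E|\xi_j|$ and $H_j$ are finite.

**A single signal.** Let $\mathbb P_\mu$ be the law with exactly one signal, of amplitude $\mu$, at the origin. Assume that $|\mu-z|$ is bounded. Then $Z(t)=wr(t)+U(t)$, where $w=Z(0)\sim N(\mu,1)$ is independent of $U$. With $\eta=z(w-z)$, the rescaled field is
$$X(u):=z(Z(au)-z)=\eta+G_z(u)-(w/z)v_z(u).$$

The event $\mathcal G=\{\Gamma\le z^{1/8},\ |w-z|\le z^{1/2}\}$ has probability $1-O(z^{-k})$ for every $k$. On $\mathcal G$,
$$\eta+W_z^-\le X\le\eta+W_z^+\quad\text{on }J/a. \tag{A.3}$$
On $\mathcal G$, (A.1) also gives $|U(t)|\le c_2z^{5/8}$ for $\|t\|\le4$, and therefore
$$Z(t)\le(1-c_1)z\quad\text{for }\tfrac14\le\|t\|\le4. \tag{A.4}$$

Within distance $4$ of the origin, the excursion sets at levels $z$ and $z-1$ are then contained in $J$. The part of each in $J$ is either empty or a single cluster. Let $\mathcal D$ be the event that rule $j$ detects the origin. On $\mathcal G$, we obtain
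$$\{\eta+\xi_j(W_z^-)\ge1/z\}\subset\mathcal D\subset\{\eta+\xi_j(W_z^+)\ge0\}. \tag{A.5}$$
For the likelihood rule, the first inclusion uses the fact that points of $J$ with $Z<z-1$ contribute at most $a^{-d}e^{-z}<1/z$ to $\int_{J/a}e^X$.

**Lemma A.2 (Power and null rate).** *For each rule $j$, as $z\to\infty$:*

*(a) $\mathbb P_\mu(\mathcal D)=\Phi(\mu-z)+\phi(\mu-z)\,\mathbb E\xi_j/z+o(1/z)$, uniformly for bounded $|\mu-z|$;*

*(b) $\lambda_j(z)\sim H_j\,z^{2d/\kappa}\Psi(z)$.*

*Proof.* (a) By (A.5) and independence, up to an error $O(z^{-2})$ the probability lies between
$$\mathbb E\Phi\big(\mu-z+\xi_j(W_z^-)/z\big)\quad\text{and}\quad\mathbb E\Phi\big(\mu-z+\xi_j(W_z^+)/z\big).$$
Expand $\Phi$ to first order. Lemma A.1(a) and (c) bound the remainder and give convergence of the means.

(b) Under pure noise, put $\ell_\theta=e^{z\epsilon(\theta)-z^2/2}$. The number of reported clusters equals
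$$\sum_C\int_{C^+}\frac{\ell_\theta}{\int_{C^+}\ell_t\,dt}\,d\theta,$$
and the sets $C^+$ are disjoint. Stationarity and the Cameron–Martin formula give
$$\lambda_j(z)=a^{-d}e^{-z^2/2}\,\mathbb E_z[\Sigma^{-1};\mathcal D],\qquad \Sigma=\int_{C^+/a}e^{X(u)}du, \tag{A.6}$$
where $C$ is the cluster that detects the origin.

We first dispose of $\mathcal G^c$. On $\mathcal D$, the size rule has $\Sigma\ge x$ and the likelihood rule has $\Sigma\ge1$. For the height rule, $X\ge0$ at some point of $C/a$. The Hölder bounds around that point give $\Sigma^{-1}\le c_2(z(\Gamma+|w|))^{c_2}$. In every case, the Cauchy–Schwarz inequality shows that $\mathcal G^c$ contributes $o(1/z)$ to the expectation.

On $\mathcal G\cap\mathcal D$ we have $C\subset J\subset C^+$. By (A.4), $X\le-c_1z^2$ on $(C^+\setminus J)/a$. By (A.3) and Lemma A.1(a), $\int_{J/a}e^X\ge e^{-c_2z^{3/2}}$. Hence, uniformly on this event,
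$$e^{\eta+\xi_*(W_z^-)}\le\Sigma\le(1+o(1))\,e^{\eta+\xi_*(W_z^+)}.$$

Under $\mathbb P_z$, the variable $\eta$ is independent of $U$ and has density $z^{-1}\phi(\eta/z)\le\phi(0)/z$. Integrating over $\eta\ge-\xi_j(W_z^+)$ gives
$$z\,\mathbb E_z[\Sigma^{-1};\mathcal D\cap\mathcal G]\le(\phi(0)+o(1))\,\mathbb E\big[e^{\xi_j(W_z^+)-\xi_*(W_z^-)};\ \Gamma\le z^{1/8}\big].$$
By Lemma A.1(b) and (c), the right side tends to $\phi(0)H_j$.

For the lower bound, restrict to $\Gamma\le z^{1/8}$ and $1/z-\xi_j(W_z^-)\le\eta\le z^{3/4}$. There $|\eta|\le z^{3/4}$, so $\mathcal G$ holds and $\phi(\eta/z)\to\phi(0)$ uniformly. Integrating over $\eta$ gives the lower bound
$$(\phi(0)+o(1))\,\mathbb E\big[e^{\xi_j(W_z^-)-\xi_*(W_z^+)};\ \Gamma\le z^{1/8}\big].$$
By Fatou's lemma, its lower limit is at least $\phi(0)H_j$. Substitute in (A.6) and use $\phi(z)/z\sim\Psi(z)$. □

**Lemma A.3.** *Assume (1.2) and $L^d\nu\mu^2\to0$. For fixed $y$ and $m_y=\phi(b)e^{-y}/(\nu\mu)$,*
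$$\frac{\mathbb EF_{m_y}}K\le p+\frac{\phi(b)}\mu(y-1+\mathbb E\xi_*)+o(1/\mu).$$

*Proof.* Take $z=\mu$. By stationarity and change of measure, the left side equals
$$\mathbb E_\mu\Big(1-m_y\Big/\int_{B_0}e^{\mu Z(t)-\mu^2/2}dt\Big)_+.$$
By (1.2),
$$m_y=a^d\exp\{\mu^2/2-b\mu-y+o(1)\}.$$

The function $s\mapsto(1-m_y/s)_+$ is nondecreasing, bounded by one, and Lipschitz with constant $1/m_y$. The part of the integral over $\|t\|>1$ has mean at most $(2L+2)^d=o(m_y/\mu)$. On $\mathcal G$, the part over $\frac14\le\|t\|\le1$ is at most $2^de^{(1/2-c_1)\mu^2}=o(m_y/\mu)$, by (A.4). We may therefore replace $B_0$ by $J$ at a cost of $o(1/\mu)$.

By (A.3), on $\mathcal G$ the integral over $J$ is at most
$$m_y\exp\{\mu(w-\mu+b)+y+\xi_*(W_\mu^+)+o(1)\}.$$
Let $\mathbf e$ be an independent standard exponential variable, so that $(1-e^{-s})_+=\mathbb P(\mathbf e\le s)$. Integrating over $w$ bounds the expectation by
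$$\mathbb E\Phi\Big(b+\frac{y+\xi_*(W_\mu^+)-\mathbf e+o(1)}\mu\Big)+o(1/\mu).$$
Expand as in Lemma A.2(a). □

**Proof of Theorem 3.2.** First let $d=1$. Then $W(u)=\sqrt2B(u)-|u|$, where $B$ is a two-sided standard Brownian motion. The two halves of $W$ are independent.

*The mean of $\xi_*$.* Dufresne's identity [9] states, in the case we need, that $\int_0^\infty e^{\sqrt2B(u)-u}du$ is distributed as the reciprocal of a standard exponential variable. With $\mathbf e_1,\mathbf e_2$ independent standard exponentials,
$$\mathbb E\xi_*=\mathbb E\log(\mathbf e_1+\mathbf e_2)-2\,\mathbb E\log\mathbf e_1=(1-\gamma)+2\gamma=1+\gamma.$$

*Occupation times.* Put $\tau(y)=|\{W\ge y\}|$ and $\tau_+=|\{u\ge0:W(u)\ge0\}|$. For $s>0$, let $k=(1+\sqrt{1+4s})/2$, so that $k(k-1)=s$. Define
$$\psi(w)=\begin{cases}1-(1-1/k)e^{w},&w\le0,\\ k^{-1}e^{-(k-1)w},&w\ge0.\end{cases}$$
This function is bounded and $C^1$. It solves $\psi''-\psi'=s\mathbb 1\{w>0\}\psi$ away from $0$, and $\psi(-\infty)=1$. Hence
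$$\psi(w+W(u))\exp\Big\{-s\int_0^u\mathbb 1\{w+W(t)\ge0\}\,dt\Big\}$$
is a bounded martingale. Letting $u\to\infty$ gives
$$\mathbb Ee^{-s\tau_+}=1/k,\qquad \mathbb Ee^{-s\tau(y)}=\psi(-y)^2. \tag{A.7}$$

Differentiation gives $-\rho'(x)=\phi(q)/q-\Psi(q)$. With $x=2q^2$ and $\sqrt{1+4s}=2k-1$, the Laplace transform of this function is
$$\frac2{2k-1}-\frac1{k(2k-1)}=\frac1k.$$
Thus $\rho(x)=\mathbb P(\tau_+\ge x)$.

*The mean of $\xi_x$.* We have $\xi_x\ge y$ if and only if $\tau(y)\ge x$. By Fubini's theorem and (A.7),
$$\begin{aligned}
\int_0^\infty se^{-sx}\,\mathbb E\xi_x\,dx&=\int_0^\infty(1-\psi(-y)^2)\,dy-\int_0^\infty\psi(w)^2\,dw\\
&=2\Big(1-\frac1k\Big)-\frac12\Big(1-\frac1k\Big)^2-\frac1{2k^2(k-1)}\\
&=\frac32-\frac1k-\frac1{2s}.
\end{aligned}$$
The function $\frac12+\rho(x)-\frac x2$ has the same transform. It is continuous and $\mathbb E\xi_x$ is monotone in $x$, so
$$\mathbb E\xi_x=\frac12+\rho(x)-\frac x2\qquad\text{for all }x>0. \tag{A.8}$$

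*The constant $H_x$.* Write $\Xi=\int e^W$, and put $g(\tau)=1/\tau$ for $\tau\ge x$ and $g(\tau)=0$ otherwise. Then
$$e^{\xi_x}=\int e^y\,g(\tau(y))\,\tau(y)\,dy=\int_0^\infty e^{-w}\int e^{W(t)}g(\tau(W(t)-w))\,dt\,dw.$$
Under the measure $e^{W(t)}d\mathbb P$, the field $\widetilde W=W(t+\cdot)-W(t)$ has the original law of $W$, as one checks from its mean and covariance (see [8]). Also $1/\Xi=e^{\widetilde W(-t)}/\int e^{\widetilde W}$. Therefore
$$H_x=\int_0^\infty e^{-w}\int\mathbb E\Big[g(\tau(-w))\frac{e^{W(-t)}}\Xi\Big]dt\,dw=\mathbb Eg(\tau(-\mathbf e)),$$
where $\mathbf e$ is a standard exponential variable independent of $W$. By (A.7),
$$\mathbb Ee^{-s\tau(-\mathbf e)}=\frac1{k^2(2k-1)}=-\frac d{ds}\frac1k=\mathbb E[\tau_+e^{-s\tau_+}].$$
So $\tau(-\mathbf e)$ has the size-biased law of $\tau_+$, and $H_x=\mathbb P(\tau_+\ge x)=\rho(x)$.

*Parts (a) and (b).* Combining these values with (A.8) gives (3.1). As $x\downarrow0$ we have $\xi_x\uparrow\xi_0$, so $H_0=1$ and $\mathbb E\xi_0=3/2$. Thus $I_0=e^{\gamma-1/2}$ when $d=1$, and Lemma A.2(b) gives the retained fraction.

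In dimension $d$, we have $W(u)=\sum_iW_i(u_i)$ for independent one-dimensional copies $W_i$. Both $\xi_0$ and $\xi_*$ are then sums over coordinates, which proves (a).

*Part (c).* Since $1-\rho(x)=4\phi(0)q+O(q^2)$,
$$\log(I_x/I_0)=\log\rho(x)+1-\rho(x)+q^2=(1-4/\pi)q^2+O(q^3).$$
This is negative for small $q>0$.

For a standard normal variable $\zeta$, we have $\rho(x)=2\,\mathbb E(\zeta-q)_+^2\ge2\Psi(q+1)$. Hence $\log I_x\ge q^2/2-O(q)\to\infty$.

Finally, fix $x\ge0$. For every $n$, there is positive probability that $|W|\le1$ on $[-n,n]$ and $W\le2$ everywhere. On that event $\xi_*-\xi_x\ge\log(2n)-3$. So $\xi_*-\xi_x$ is not almost surely constant, and Jensen's inequality gives $I_x>1$. Since $I_x$ is continuous on $[0,\infty)$ and diverges at infinity, its infimum exceeds one. □
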